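\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\noi}{\noindent}
\newcommand{\tri}{\triangleq}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fQ}{\mathfrak{Q}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cdi}{C^{\mathrm{di}}}
\newcommand{\Cmx}{C^{\mathrm{max}}}
\newcommand{\Cav}{C^{\mathrm{av}}}

\begin{document}

\title{Directed Information and Finite Arbitrarily Varying Channels with Output Memory: Capacity versus Key Rate}
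\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A max-min of directed information is the natural candidate for the feedback capacity of a class of channels with memory. We examine it for arbitrarily varying channels on finite alphabets, where an adversary who has seen all past inputs and outputs selects the next transition matrix from a compact convex set. The set may depend on a finite state driven by the outputs, which is assumed irreducible under every choice of inputs and matrices. With one state, this is the model that Blackwell, Breiman and Thomasian solved for an unlimited secret key.

For stochastic encoders, we determine the capacity at every key rate, including zero, under both maximal and average error. It is obtained from a single-letter dynamic programming equation with a penalty on the information leaked by the inputs. Under average error the message acts as additional key. For deterministic encoders, we determine the capacity at every positive key rate, and the keyless average-error capacity under the Kiefer--Wolfowitz condition.

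The max-min directed information is the capacity at large key rates, but not in general. For one state and a small Euclidean ball around a positive matrix with linearly independent rows, it is the average-error capacity if and only if the key rate is at least the equivocation $H(X|Y)$ at the saddle point.
\end{abstract}

\section{Introduction}

A channel with feedback is described by forward kernels $\bQ=\{q_i(y_i|y^{i-1},x^i)\}$, and an input strategy by kernels $\mathbf{P}=\{p_i(x_i|x^{i-1},y^{i-1})\}$. Together they determine the law of $(X^n,Y^n)$ and the directed information \cite{massey}
\begin{align*}
I(X^n\to Y^n)\tri\sum_{i=1}^nI(X^i;Y_i|Y^{i-1}).
\end{align*}
For a single channel satisfying suitable stability conditions, its supremum over $\mathbf{P}$ gives the feedback capacity \cite{chen-berger,tatikonda-mitter,permuter}. If the channel is only known to lie in a class $\fQ$, the corresponding expression is
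\begin{align}
\Cdi\tri\lim_{n\to\infty}\frac1n\sup_{\mathbf{P}}\inf_{\bQ\in\fQ}I(X^n\to Y^n).\label{eq:cdi}
\end{align}
Shrader and Permuter \cite{shrader} proved a formula of this type for compound finite-state channels. Charalambous and Stavrou \cite{cs} developed convexity properties and variational equalities of directed information, and applied them to channels with unit output memory. They also proposed max-min problems for arbitrarily varying channels (AVCs) with memory and feedback, leaving the coding theorems open \cite[Remark III.9]{cs}.

The kernel $q_i$ may depend on all earlier inputs. A class that restricts only the dependence of $y_i$ on $x_i$ therefore contains channels which learn the codeword and adapt to it. This is the adversary of Blackwell, Breiman and Thomasian \cite{bbt}. For a fixed convex set $\cW$ of matrices, they showed that the capacity is $\max_P\min_{W\in\cW}I(P,W)$ when encoder and decoder share unlimited secret randomness, which we call a key.

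For an adversary who observes nothing, Ahlswede \cite{ahlswede} showed that the key can be removed whenever the keyless capacity is positive, and Csisz\'ar and Narayan \cite{csiszar-narayan} characterized positivity. That argument uses a short key, which an observing adversary can learn together with the message. Capacity results for observing adversaries include additive channels with a delay proportional to the block length \cite{djls10}, erasures with a delay of one symbol \cite{djls16}, adversaries who also see the current input \cite{zjls}, and adversaries with a sufficiently noisy view \cite{myopic}. To our knowledge, the capacity of the model of \cite{bbt} with a limited key, or with no key, has not been determined for general $\cW$.

The objective of this paper is to determine this capacity, on finite alphabets and for sets $\cW$ that may depend on an irreducible finite state driven by the outputs. The results are as follows.
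\begin{itemize}
\item[R1)] A single-letter dynamic programming equation defines a concave function $\Gamma(K)$ of the key rate $K$, which equals $\Cdi$ for large $K$.
\item[R2)] For $K>0$, the maximal-error capacity is $\Gamma(K)$, and the average-error capacity is the largest solution of $R=\Gamma(K+R)$. This holds for stochastic and for deterministic encoders, each with its own $\Gamma$.
\item[R3)] For stochastic encoders and $K=0$, the same formulas hold if a single-letter separation condition is met, and both capacities vanish otherwise. For deterministic encoders and $K=0$, the average-error formula holds under the condition of Kiefer and Wolfowitz \cite{kw}.
\item[R4)] With one state, feedback does not increase the capacities in R2) and R3). For a nondegenerate saddle point we find the least key rate at which they reach $\Cdi$. It is positive even for arbitrarily small balls $\cW$.
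\end{itemize}
For example, in the model of \cite{bbt} the keyless average-error capacity with stochastic encoding, when it is not zero, equals
\begin{align}
\max\Big\{\min_{W_v\in\cW}I(U;Y)\;:\;I(U;X|V)\le\min_{W_v\in\cW}I(U;Y)\Big\}.\label{eq:intro}
\end{align}
The maximum is over laws of $(V,U,X)$ with $V$ a function of $U$, and $Y\sim W_V(\cdot|X)$. Here $U$ is the code symbol, $V$ is the part of it that the adversary can predict, and $I(U;X|V)$ is the rate at which secrecy is consumed.

Several ingredients come from earlier work. Treating entropy as a resource spent against an observer goes back to repeated games \cite{neyman-okada,gossner-vieille}, and two layers of auxiliary variables appear in secrecy with causal disclosure \cite{schieler-cuff}. That a random message can hide the codeword from an adversary is the theme of \cite{myopic}. We also use list decoding followed by authentication \cite{langberg}, backward decoding \cite{willems}, and a multiplier update in the spirit of Blackwell approachability \cite{blackwell}. The decoding metric comes from the maximizing variational equality, as used in the dynamic programming recursions of \cite[Section IV-B]{cs}.

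Section~\ref{sec:model} defines the channels and codes. Section~\ref{sec:properties} studies the dynamic programming equation \big(R1)\big). Section~\ref{sec:coding} contains the coding theorems and their applications \big(R2)--R4)\big). Background material and the longer proofs are in the appendices.

\section{Classes of Nonanticipative Channels and Codes}\label{sec:model}

\noi{\bf Notation and Preliminaries.}
The input alphabet $\cX$, the output alphabet $\cY$ and the state set $\cS$ are finite, and logarithms are natural. For a distribution $a$ on $\cX$ and a stochastic matrix $W$, the output distribution is denoted by $aW$.

\medskip
\noi{\bf Forward Channels.}
The state evolves by $s_{i+1}=f(s_i,y_i)$ from a known initial state $s_1$. For each $s\in\cS$, let $\cW_s$ be a nonempty compact convex set of stochastic matrices from $\cX$ to $\cY$. The class $\fQ$ consists of all $\bQ$ such that, for every $i$ and $(x^{i-1},y^{i-1})$, the matrix
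\begin{align*}
(x_i,y_i)\longmapsto q_i(y_i|y^{i-1},x^i)
\end{align*}
belongs to $\cW_{s_i}$. Convexity allows the adversary to randomize. After any history, the remaining kernels form a member of the class started from the current state. The following condition is assumed throughout.

\medskip
\noi{\bf (I)} For every choice of $x_s\in\cX$ and $W_s\in\cW_s$, $s\in\cS$, the Markov chain which moves from $s$ to $f(s,Y)$, with $Y\sim W_s(\cdot|x_s)$, is irreducible.

\medskip
Condition {\bf (I)} is automatic if $|\cS|=1$. It also holds for unit output memory, $s_{i+1}=y_i$, when all matrices have positive entries.

\begin{lemma}(Uniform recurrence)\label{lem:recurrence}\\
There is $\epsilon_0>0$ with the following property. If the conditional law of each $Y_i$ given the past is a mixture of rows of matrices in $\cW_{S_i}$, then, given any past, each state occurs among $S_i,\ldots,S_{i+|\cS|-1}$ with probability at least $\epsilon_0$.
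\end{lemma}
\begin{proof}
Fix $s^*$ and put $G_0=\{s^*\}$. Obtain $G_{j+1}$ by adding to $G_j$ every $s$ for which
\begin{align*}
\min_{x\in\cX,\,W\in\cW_s}W\big(\{y:f(s,y)\in G_j\}\big|x\big)>0.
\end{align*}
If $G_{j+1}=G_j\ne\cS$, the minimizers define a chain which cannot enter $G_j$ from outside, contradicting {\bf (I)}. Hence $G_{|\cS|-1}=\cS$. Take $\epsilon_0=c^{|\cS|}$, where $c\in(0,1]$ is a lower bound on the finitely many positive minima encountered, over all $s^*$.
\end{proof}

\noi{\bf Codes.}
A code of length $n$ has a message set $\cM$ and a key $\Omega$, uniform on $\{0,1\}^k$ and independent of the message. The encoder is a family of kernels $p_i(x_i|x^{i-1},y^{i-1},m,\omega)$. In general it is called \emph{stochastic}, and it is \emph{deterministic} if all these kernels are point masses. Mixtures of input strategies are again input strategies \cite[Theorem III.2]{cs}, so stochastic encoders may use any private randomness. The decoder is a function of $(y^n,\omega)$.

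Let $e(m,\bQ)$ be the error probability of message $m$, averaged over the key, and define
\begin{align*}
e_{\max}\tri\max_{m}\sup_{\bQ\in\fQ}e(m,\bQ),\qquad
e_{\mathrm{av}}\tri\sup_{\bQ\in\fQ}\frac1{|\cM|}\sum_me(m,\bQ).
\end{align*}
Thus the adversary knows the code but not the key. Under maximal error it also knows the message.

\begin{definition}(Capacity at key rate $K$)\\
A rate $R$ is achievable at key rate $K\ge0$ if, for each initial state and all large $n$, there are codes with $|\cM|\ge e^{nR}$ and $k\log2\le nK$ whose error tends to zero. The suprema of achievable rates under the two criteria are $\Cmx(K)$ and $\Cav(K)$.
\end{definition}

In particular, $K=0$ means that there is no key at all.

\begin{definition}(Separation)\\
The class is \emph{separated} if, for some state $s$ and some distributions $a_0,a_1$ on $\cX$,
\begin{align}
\{a_0W:W\in\cW_s\}\cap\{a_1W:W\in\cW_s\}=\emptyset.\label{eq:sep}
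\end{align}
It is \emph{separated by letters} if $a_0,a_1$ can be chosen to be point masses.
\end{definition}

For one state, the first condition appears in \cite{ahlswede} as a sufficient condition for positive capacity, and the second is that of \cite{kw}.

\section{Properties of the Penalized Extremum Problem}\label{sec:properties}

A \emph{design} is a law $P$ of finite random variables $(V,U,X)$, with $X\in\cX$ and $V$ a function of $U$. When the encoders are deterministic, we admit only designs in which $X$ is also a function of $U$. All quantities below are understood with this convention.

The \emph{leakage} of a design is
\begin{align*}
L(P)\tri I(U;X|V)\le\log|\cX|.
\end{align*}
A \emph{response} at state $s$ is a family $(W_v)$ of matrices in $\cW_s$. It produces an output $Y$ with conditional law $W_V(\cdot|X)$ given $(V,U,X)$. For $\lambda\ge0$ and $h:\cS\to\mathbb{R}$, define
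\begin{align}
(T_\lambda h)(s)\tri\sup_{P}\ \min_{(W_v)}\Big\{I(U;Y)-\lambda L(P)+\E\,h\big(f(s,Y)\big)\Big\}.\label{eq:T}
\end{align}

\begin{theorem}(Dynamic programming equation)\label{thm:dp}
\begin{itemize}
\item[1)] For each $\lambda\ge0$ there are a number $g(\lambda)$ and a function $h_\lambda$ such that
\begin{align}
g(\lambda)+h_\lambda(s)=(T_\lambda h_\lambda)(s),\qquad s\in\cS.\label{eq:dp}
\end{align}
The number $g(\lambda)$ is unique, lies in $[0,\log|\cY|]$, and satisfies $g(\lambda)\ge g(0)-\lambda\log|\cX|$.
\item[2)] The supremum in \eqref{eq:T} is attained by a design in which $V$ takes at most $|\cY|$ values and $U$ takes at most $|\cX|^2|\cY|^3$ values.
\item[3)] The limit \eqref{eq:cdi} exists, and $\Cdi=g(0)$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:dp}.
\end{proof}

The capacities will be expressed through
\begin{align}
\Gamma(K)\tri\inf_{\lambda\ge0}\{g(\lambda)+\lambda K\},\qquad
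\bar\Gamma(K)\tri\max\{R\ge0:R\le\Gamma(K+R)\}.\label{eq:Gamma}
\end{align}

\begin{lemma}(Concavity and continuity)\label{lem:Gamma}\\
The function $\Gamma$ is nonnegative, nondecreasing, concave and continuous on $[0,\infty)$, and equals $\Cdi$ for $K\ge\log|\cX|$. If $\Gamma(K)=0$ for some $K>0$, then $\Gamma\equiv0$. If $\Gamma(K)>0$, then $R<\Gamma(K+R)$ for all $0\le R<\bar\Gamma(K)$.
\end{lemma}
\begin{proof}
An infimum of nonnegative nondecreasing affine functions is nonnegative, nondecreasing, concave and upper semicontinuous. Concavity gives continuity on $(0,\infty)$, and monotonicity with upper semicontinuity gives it at $0$. The value for $K\ge\log|\cX|$ follows from Theorem~\ref{thm:dp}. For $K'>K>0$, concavity gives $\Gamma(K)\ge(K/K')\Gamma(K')$, which proves the second claim. For the last claim, the concave function $R\mapsto\Gamma(K+R)-R$ is positive at $0$ and nonnegative at $\bar\Gamma(K)$.
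\end{proof}

\section{Coding Theorems}\label{sec:coding}

\begin{theorem}(Capacity)\label{thm:main}\\
Let $\fQ$ be a class as in Section~\ref{sec:model}, with finite alphabets and satisfying {\bf (I)}.

\noi{\bf Part A.} For stochastic or deterministic encoders and every $K>0$,
\begin{align}
\Cmx(K)=\Gamma(K),\qquad\Cav(K)=\bar\Gamma(K).\label{eq:main}
\end{align}

\noi{\bf Part B.} For stochastic encoders and $K=0$, \eqref{eq:main} holds if the class is separated, and both capacities are then positive. Otherwise both are zero.

\noi{\bf Part C.} For deterministic encoders, $\Cav(0)=\bar\Gamma(0)$ if the class is separated by letters.
\end{theorem}

The proof is assembled from four results, which we establish first.

\subsection{Converse and Direct Theorems}

\begin{theorem}(Converse)\label{thm:converse}\\
For either type of encoder and every $K\ge0$, $\Cmx(K)\le\Gamma(K)$ and $\Cav(K)\le\bar\Gamma(K)$.
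\end{theorem}
\begin{proof}
Fix a code and $\lambda\ge0$, and let the message $M$ be uniform. Put
\begin{align*}
U_i=(M,\Omega,X^{i-1}),\qquad
V_i=\begin{cases}(M,X^{i-1})&\text{for maximal error},\\ X^{i-1}&\text{for average error}.\end{cases}
\end{align*}
We construct the channel by induction on $i$. The kernels before time $i$ determine the law of $(V_i,U_i,X_i)$ given each $y^{i-1}$ of positive probability. This law is a design, and $X_i$ is a function of $U_i$ if the encoder is deterministic. Let the channel use $W_{V_i}$, where $(W_v)$ is a minimizing response to this design in \eqref{eq:T}, with $s=s_i$ and $h=h_\lambda$. On null histories choose any matrix in $\cW_{s_i}$. For average error this defines one member of $\fQ$. For maximal error it defines one member for each message.

By \eqref{eq:dp}, after averaging over $y^{i-1}$,
\begin{align*}
I(U_i;Y_i|Y^{i-1})+\E h_\lambda(S_{i+1})\le g(\lambda)+\E h_\lambda(S_i)+\lambda I(U_i;X_i|V_i,Y^{i-1}).
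\end{align*}
The first term is at least $I(M,\Omega;Y_i|Y^{i-1})$. Summing gives
\begin{align}
I(M;Y^n|\Omega)\le I(M,\Omega;Y^n)\le ng(\lambda)+2\|h_\lambda\|_\infty+\lambda\sum_{i=1}^nI(U_i;X_i|V_i,Y^{i-1}).\label{eq:conv}
\end{align}
By the chain rule, the last sum is at most $H(\Omega)\le nK$ for maximal error, and at most $H(M,\Omega)\le nK+\log|\cM|$ for average error.

Now take codes of rate at least $R$ with vanishing error. By Fano's inequality their rates are bounded, so they have a limit point $R'\ge R$. Fano's inequality and \eqref{eq:conv} give $R'\le g(\lambda)+\lambda K$ in the first case, and $R'\le g(\lambda)+\lambda(K+R')$ in the second. Take the infimum over $\lambda$.
\end{proof}

\begin{theorem}(Achievability under maximal error)\label{thm:direct}\\
For either type of encoder and every $K>0$, $\Cmx(K)\ge\Gamma(K)$.
\end{theorem}
\begin{proof}
The message fixes the symbols $V$, while the key selects the symbols $U$ and is spent slightly faster than it leaks. The multiplier $\lambda$ is adjusted along the way, so that the adversary cannot exhaust the key by steering the state. The complete proof is in Appendix~\ref{app:direct}.
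\end{proof}

\subsection{The Message as a Key, and Codes without a Key}

\begin{lemma}(The message as a key)\label{lem:chain}\\
For either type of encoder and every $K\ge0$, if $\Cmx(K)>0$ then $\Cav(K)\ge\bar\Gamma(K)$.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:converse}, $\Gamma(K)>0$. Let $0<R<\bar\Gamma(K)$, so that $R<\Gamma(K+R)$ by Lemma~\ref{lem:Gamma}. Put $l=\lceil NR/\log2\rceil$ and $k=\lfloor NK/\log2\rfloor$. Theorem~\ref{thm:direct}, at key rate $K+R$, gives for each initial state a code of length $N$ with $l$ message bits, at most $k+l$ key bits, and maximal error at most $\epsilon_N\to0$.

Split the message into independent uniform strings $M_1,\ldots,M_{B+1}$ of $l$ bits each. In block $b=1,\ldots,B$, send $M_b$ with the key $(\Omega_b,M_{b+1})$, where $\Omega_b$ consists of $k$ new bits of the shared key. Then send $M_{B+1}$ with a maximal-error code of key rate $K$. Since $\Cmx(K)>0$, this last segment needs at most $cN$ symbols, with $c$ independent of $B$ and $N$. The decoder recovers $M_{B+1},M_B,\ldots,M_1$ in that order.

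Condition on $M_1,\ldots,M_b$ and on all inputs and outputs before block $b$. The pair $(\Omega_b,M_{b+1})$ is still uniform, and the remaining channel belongs to the class. Hence the decoder of block $b$, supplied with the correct key, errs with probability at most $\epsilon_N$. The average error is therefore at most $B\epsilon_N+o(1)$, uniformly over $\fQ$. The key rate is at most $K$, and the message rate is at least $BR/(B+c)$. Let $N\to\infty$ and then $B\to\infty$. No private randomness has been added.
\end{proof}

\begin{lemma}(Positivity without a key)\label{lem:positive}\\
If the class is separated, then $\Cmx(0)>0$ for stochastic encoders. If it is separated by letters, the same holds for deterministic encoders. If it is not separated, every keyless code with $|\cM|\ge2$ has $e_{\mathrm{av}}\ge1/6$.
\end{lemma}
\begin{proof}
Suppose \eqref{eq:sep} holds. The two sets are compact and convex, so there is $\chi:\cY\to\mathbb{R}$ whose mean is at most $-1$ on the first set and at least $1$ on the second. To send a bit $\beta$, draw $N_0$ inputs independently from $a_\beta$, and decide by the sign of $\sum_i1\{S_i=s\}\chi(Y_i)$.

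This sum is a martingale of variance $O(N_0)$ plus a drift of the correct sign, whose size is at least the number of visits to $s$. By Lemma~\ref{lem:recurrence}, that number exceeds a fixed positive fraction of $N_0$ with probability tending to one. For some fixed $N_0$, the bit error probability is thus at most $0.1$, given any past and under any channel in $\fQ$. An outer binary code of positive rate and relative distance $0.3$, which exists by the Gilbert--Varshamov bound, then has vanishing maximal error. The encoder is deterministic if $a_0,a_1$ are point masses.

Suppose now that the class is not separated. Split $\cM$ into $\cM_0$ and $\cM_1$, each containing at least a third of the messages. Let $\{p^\beta_i\}$ be the input strategy obtained by encoding a uniform message from $\cM_\beta$. We construct $(X^n,\tilde X^n,Y^n)$ sequentially. Given the past, put
\begin{align*}
a_0=p^0_i(\cdot|x^{i-1},y^{i-1}),\qquad a_1=p^1_i(\cdot|\tilde x^{i-1},y^{i-1}),
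\end{align*}
and choose $W_0,W_1\in\cW_{s_i}$ with $a_0W_0=a_1W_1$. Draw $Y_i$ from this common law. Then draw $X_i$ and $\tilde X_i$ so that $(X_i,Y_i)$ has law $a_0(x)W_0(y|x)$ and $(\tilde X_i,Y_i)$ has law $a_1(x)W_1(y|x)$.

Given $(X^{i-1},Y^{i-1})$, the input $X_i$ has law $a_0$ and is independent of $\tilde X^{i-1}$. Its channel to $Y_i$ is therefore $\E[W_0|X^{i-1},Y^{i-1}]$, which lies in $\cW_{S_i}$ by convexity. So $(X^n,Y^n)$ is generated by $\{p^0_i\}$ and some $\bQ^0\in\fQ$. Likewise, $(\tilde X^n,Y^n)$ is generated by $\{p^1_i\}$ and some $\bQ^1\in\fQ$. The two output laws coincide, so for some $\beta$ the decision lies outside $\cM_\beta$ with probability at least $1/2$. The average error under $\bQ^\beta$ is then at least $1/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are Theorem~\ref{thm:converse}.

{\bf Part A.} Theorem~\ref{thm:direct} gives $\Cmx(K)=\Gamma(K)$. If this is positive, Lemma~\ref{lem:chain} gives $\Cav(K)=\bar\Gamma(K)$. If it is zero, then $\bar\Gamma(K)=0$ by Lemma~\ref{lem:Gamma}.

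{\bf Parts B and C.} The claims on positivity and on average error follow from Lemmas~\ref{lem:positive} and~\ref{lem:chain}. It remains to show $\Cmx(0)\ge\Gamma(0)$ for stochastic encoders and a separated class. Let $c_0>0$ be a rate achievable without a key under maximal error. The encoder privately draws a key of rate $\kappa>0$, uses the code of Theorem~\ref{thm:direct}, and \emph{afterwards} sends the key at rate $c_0$. This gives $\Cmx(0)\ge\Gamma(\kappa)/(1+\kappa/c_0)$. Let $\kappa\downarrow0$.
\end{proof}

\subsection{Applications to the Model of Blackwell, Breiman and Thomasian}

In this subsection $|\cS|=1$, and $\cW$ is the only set of matrices. Then $\Cdi=\max_{P_X}\min_{W\in\cW}I(X;Y)$. For a design $P$, put $J(P)\tri\min_{(W_v)}I(U;Y)$.

\begin{corollary}(Single-letter formulas)\label{cor:single}\\
If $|\cS|=1$, Theorem~\ref{thm:main} holds with or without feedback, and
\begin{align}
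\Gamma(K)=\max\{J(P):L(P)\le K\},\qquad\bar\Gamma(K)=\max\{J(P):L(P)\le K+J(P)\}.\label{eq:single}
\end{align}
\end{corollary}
\begin{proof}
All encoders constructed in this paper use the outputs only through the states, so here they need no feedback.

Let $\mathcal{C}$ be the convex hull of the pairs $(L(P),J(P))$ over designs obeying the bounds of Theorem~\ref{thm:dp}, 2). It is compact, and $g(\lambda)=\max_{(L,J)\in\mathcal{C}}(J-\lambda L)$. By the minimax theorem,
\begin{align*}
\Gamma(K)=\max\{J:(L,J)\in\mathcal{C},\ L\le K\}.
\end{align*}
Appending a time-sharing variable to both $U$ and $V$ averages $L$ and gives at least the average of $J$. Hence some design has $L(P)\le K$ and $J(P)\ge\Gamma(K)$. Conversely, every design satisfies $J(P)\le g(\lambda)+\lambda L(P)$ for all $\lambda$. This proves the first formula, and the second follows from \eqref{eq:Gamma}.
\end{proof}

Formula \eqref{eq:intro} is the case $K=0$. We next find how much key is needed to reach $\Cdi$.

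\begin{theorem}(Critical key rate)\label{thm:critical}\\
Let $|\cS|=1$, and let $(P^*,W^*)$ be a saddle point of $I(X;Y)$. Suppose that $W^*$ has positive entries and linearly independent rows. Define $\imath(x,y)\tri\log\frac{W^*(y|x)}{(P^*W^*)(y)}$ and
\begin{align*}
\cN&\tri\Big\{a:\ \sum_{x,y}a(x)\big(W(y|x)-W^*(y|x)\big)\imath(x,y)\ge0\ \text{ for all }W\in\cW\Big\},\\
K^*&\tri\min\big\{H(X|V):\ P_X=P^*,\ P_{X|V=v}\in\cN\ \text{ for all }v\big\},
\end{align*}
where $a$ ranges over distributions on $\cX$. For either type of encoder, $\Gamma(K)=\Cdi$ if and only if $K\ge K^*$, and $\bar\Gamma(K)=\Cdi$ if and only if $K\ge K^*-\Cdi$.
\end{theorem}
\begin{proof}
Under the constant response $W_v=W^*$,
\begin{align*}
I(U;Y)=I(X;Y)-I(X;Y|U)\le\Cdi.
\end{align*}
Thus $J(P)=\Cdi$ if and only if equality holds here and the constant response is a minimizer. By linear independence of the rows, equality holds exactly when $P_X=P^*$ and $X$ is a function of $U$. In that case $L(P)=H(X|V)$. Moreover, the convex function $(W_v)\mapsto I(U;Y)$ is differentiable at the constant response, and its derivative towards $(W_v)$ is
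\begin{align*}
\sum_vP(v)\sum_{x,y}P(x|v)\big(W_v(y|x)-W^*(y|x)\big)\imath(x,y).
\end{align*}
So the constant response is a minimizer exactly when every $P_{X|V=v}$ lies in $\cN$. The first claim now follows from \eqref{eq:single}, and continuity of $\Gamma$ shows that the minimum defining $K^*$ is attained. Finally, $\bar\Gamma(K)=\Cdi$ if and only if $\Gamma(K+\Cdi)=\Cdi$.
\end{proof}

\noi{\bf Euclidean Balls.}
Let $|\cX|\ge2$, and let $W^\circ$ have positive entries and linearly independent rows. Let $\cW$ be a Euclidean ball of positive radius around $W^\circ$ within the stochastic matrices. If the radius is small, every member has the same two properties, and the class is separated by letters.

A distribution $a$ lies in $\cN$ when the linear functional
\begin{align*}
F_a(\Delta)=\sum_{x,y}a(x)\Delta(y|x)\imath(x,y),
\end{align*}
defined on matrices with zero row sums, is minimized over $\cW-W^\circ$ at $W^*-W^\circ$. No row of $W^*$ equals $P^*W^*$, so no $\imath(x,\cdot)$ is constant, and the linear map $a\mapsto F_a$ is injective. Nonzero functionals minimized at the same point of a ball are positive multiples of each other. Since $P^*\in\cN$, it follows that $\cN=\{P^*\}$ and $K^*=H(P^*)$. Consequently, for either type of encoder,
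\begin{align*}
\Cav(K)=\Cdi\quad\Longleftrightarrow\quad K\ge H(X|Y),
\end{align*}
where $H(X|Y)>0$ is computed at the saddle point. Against an adversary who observes nothing, the same ball has capacity $\Cdi$ without any key \cite{ahlswede}.

\medskip
\noi{\bf A Binary Channel.}
Let $\cW$ consist of the binary channels whose two crossover probabilities sum to $2p$, where $0<p<1/4$, and let $H_b$ denote binary entropy. The class is separated by letters. The saddle point consists of the uniform input and the symmetric channel. The sum in the definition of $\cN$ is $a(0)-a(1)$ times a factor which takes both signs, so $K^*=\log2$.

For an input law $a$, the adversary can place $\Prob\{Y=1\}$ anywhere in the interval $a(1)(1-2p)+[0,2p]$. This interval always meets $[2p,1-2p]$, so $\Gamma(0)\le\log2-H_b(2p)$. Equality is attained by $V=U=X$ uniform. By concavity and Theorem~\ref{thm:critical}, $\Gamma$ is strictly increasing on $[0,\log2]$. For stochastic encoders we obtain
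\begin{align*}
0<\Cmx(0)=\log2-H_b(2p)<\Cav(0)<\Cdi=\log2-H_b(p).
\end{align*}
The least key rate at which the capacity equals $\Cdi$ is $\log2$ under maximal error and $H_b(p)$ under average error.

\section{Conclusion}

For finite AVCs whose adversary sees the past, with an irreducible state driven by the outputs, the max-min directed information is the large-key end of a tradeoff between rate and secret key. Equations \eqref{eq:dp} and \eqref{eq:Gamma}, together with the separation condition, give the whole tradeoff for stochastic encoders. We have not treated abstract alphabets, cost constraints, or states driven by the inputs. For deterministic encoders without a key, we have not determined the average-error capacity when separation by letters fails, nor the maximal-error capacity.

\appendices

\section{Background Material}\label{app:background}

\noi{\bf Variational Equalities.} For finite random variables with $P(u)>0$ for all $u$,
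\begin{align}
I(U;Y)=\inf_{\nu}\sum_uP(u)\,\mathbb{D}(P_{Y|U=u}\|\nu)=\sup_{r}\E\log\frac{r(U|Y)}{P(U)},\label{eq:var}
\end{align}
where $\nu$ ranges over strictly positive distributions and $r$ over strictly positive kernels; see \cite[Section IV]{cs}.

\medskip
\noi{\bf Minimax Theorem} \cite{sion}{\bf.} Let a real function on a product of two convex subsets of Euclidean spaces be continuous, convex in the first variable and concave in the second. If one of the sets is compact, the infimum over the first variable and the supremum over the second may be interchanged.

\begin{lemma}(Sparse convex combinations)\label{lem:helly}\\
Let $\Phi_1,\ldots,\Phi_m$ be real convex functions on a convex set of dimension $d$. If a convex combination of them is everywhere at least $c$, then so is a convex combination of at most $d+1$ of them.
\end{lemma}
\begin{proof}
The convex sets $\{\Phi_j<c\}$ have no common point. By Helly's theorem, some subfamily of at most $d+1$ of them has none. If a finite system of convex inequalities $\Phi_j<c$ has no solution, then some convex combination of these functions is everywhere at least $c$ \cite{fgh}.
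\end{proof}

\section{Proof of Theorem~\ref{thm:dp}}\label{app:dp}

1) The operator $T_\lambda$ is monotone and commutes with addition of constants, so it is nonexpansive in the supremum norm. For $\beta<1$, let $h^\beta$ be the fixed point of the contraction $h\mapsto T_\lambda(\beta h)$. At each state, choose a design within $1$ of the supremum, and a minimizing response. Then
\begin{align*}
h^\beta=\rho+\beta\Pi h^\beta,\qquad\|\rho\|_\infty\le b\tri\log|\cY|+\lambda\log|\cX|+1,
\end{align*}
where $\Pi$ is a transition matrix to which Lemma~\ref{lem:recurrence} applies. In particular $(1-\beta)\|h^\beta\|_\infty\le b$. If $\tau$ is the hitting time of a fixed state $s^*$ from $s$, iterating the equation up to $\tau$ gives
\begin{align*}
|h^\beta(s)-h^\beta(s^*)|\le b\,\E\tau+\E(1-\beta^\tau)\,|h^\beta(s^*)|\le2b\,\E\tau\le2b|\cS|/\epsilon_0.
\end{align*}
The functions $\tilde h^\beta=h^\beta-h^\beta(s^*)$ are therefore bounded, and they satisfy $(1-\beta)h^\beta(s^*)+\tilde h^\beta=T_\lambda(\beta\tilde h^\beta)$. A subsequential limit as $\beta\uparrow1$ solves \eqref{eq:dp}.

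By nonexpansiveness, $g(\lambda)=\lim_nn^{-1}(T_\lambda^n0)(s)$, which gives uniqueness. The bounds follow from $\min h\le T_\lambda h\le\log|\cY|+\max h$ and $T_\lambda h\ge T_0h-\lambda\log|\cX|$.

2) Fix a design and write $a_u=P_{X|U=u}$. By \eqref{eq:var}, its value in \eqref{eq:T} is the infimum over $\nu$ and $(W_v)$ of $\sum_vP(v)\Psi_v(\nu,W_v)$, where
\begin{align*}
\Psi_v(\nu,W)=\sum_uP(u|v)\Big[\mathbb{D}(a_uW\|\nu)+\sum_y(a_uW)(y)h(f(s,y))+\lambda H(a_u)\Big]-\lambda H(P_{X|V=v}).
\end{align*}
Each $\Psi_v$ is jointly convex, so $\min_W\Psi_v(\nu,W)$ is convex in $\nu$. By Lemma~\ref{lem:helly}, we can change $P(v)$ so that it has at most $|\cY|$ atoms, without lowering the value.

Next hold $P(v)$, $P(x|v)$ and the $a_u$ fixed. The compatible kernels $P(u|v)$ form a polytope, whose vertices have at most $|\cX|$ atoms for each $v$. The function $\sum_vP(v)\Psi_v$ is affine on this polytope. It is convex in $(\nu,(W_v))$, which ranges over a set of dimension less than $|\cX||\cY|^2$. By Lemma~\ref{lem:helly}, a mixture of at most $|\cX||\cY|^2$ vertices does at least as well as the original design. It uses at most $|\cX|^2|\cY|^3$ values of $U$. Both reductions keep $X$ a function of $U$ if it was one. The supremum is now attained by compactness and continuity.

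3) A constant response gives $I(U;Y)\le I(X;Y)$. Hence at $\lambda=0$ it is optimal to take $U=X$ and $V$ constant, and
\begin{align}
g(0)+h_0(s)=\max_{P_X}\min_{W\in\cW_s}\big\{I(X;Y)+\E h_0(f(s,Y))\big\}.\label{eq:dp0}
\end{align}
Given any input strategy, choose inductively, for each $y^{i-1}$, a matrix which minimizes \eqref{eq:dp0} against the law of $X_i$ given $y^{i-1}$. For this channel $I(X^i;Y_i|Y^{i-1})=I(X_i;Y_i|Y^{i-1})$, and summing gives $I(X^n\to Y^n)\le ng(0)+2\|h_0\|_\infty$.

Conversely, draw each $X_i$ afresh from a maximizer in \eqref{eq:dp0} at the state $S_i$. Under any $\bQ\in\fQ$, the input $X_i$ is independent of $X^{i-1}$ given $y^{i-1}$. The conditional channel from $X_i$ to $Y_i$ is therefore an average of matrices in $\cW_{s_i}$, and belongs to that set. Since $I(X^i;Y_i|Y^{i-1})\ge I(X_i;Y_i|Y^{i-1})$, summing gives $I(X^n\to Y^n)\ge ng(0)-2\|h_0\|_\infty$.\qed

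\section{Proof of Theorem~\ref{thm:direct}}\label{app:direct}

We begin with the device that keeps the code symbols unpredictable. Fix a design $P$ and $\gamma>0$, and let $k=\lceil N(L(P)+\gamma)/\log2\rceil$. A \emph{table} has $N$ independent columns. Column $t$ consists of $V_t\sim P_V$ and of entries $U_t(j)\sim P(\cdot|V_t)$, $j\in\{0,1\}^k$, which are conditionally independent given $V_t$.

Draw a uniform row index $\mathsf{J}$ independently of the table, and then draw $X_t\sim P(\cdot|U_t(\mathsf{J}))$, $t\le N$, conditionally independently. Define
\begin{align*}
\Delta_t\tri\sum_u\big|\Prob\{U_t(\mathsf{J})=u\,|\,\text{table},X^{t-1}\}-P(u|V_t)\big|.
\end{align*}

\begin{lemma}(Unpredictability)\label{lem:table}\\
$\max_{t\le N}\E\Delta_t\to0$ as $N\to\infty$.
\end{lemma}
\begin{proof}
The posterior weights $w_j=\Prob\{\mathsf{J}=j\,|\,\text{table},X^{t-1}\}$ are functions of $X^{t-1}$ and of the first $t-1$ columns. They are therefore independent of column $t$. Given the weights and $V_t$, the sum $\sum_jw_j1\{U_t(j)=u\}$ has mean $P(u|V_t)$ and variance at most $P(u|V_t)\max_jw_j$. If $\mathcal{U}$ is the alphabet of $U$, the Cauchy--Schwarz inequality gives
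\begin{align*}
\E\Delta_t\le\big(|\mathcal{U}|\,\E\max_jw_j\big)^{1/2}.
\end{align*}
Now $\E\max_jw_j$ is at most the best probability of guessing $\mathsf{J}$ from the table and $X^N$. Put
\begin{align*}
\iota=\sum_{t=1}^N\log\frac{P(X_t|U_t(\mathsf{J}))}{P(X_t|V_t)}.
\end{align*}
On $\{\iota\le N(L(P)+\gamma/2)\}$, the likelihood of $X^N$ given the table and $\mathsf{J}$ is at most $e^{N(L(P)+\gamma/2)}\prod_tP(X_t|V_t)$. Summing over the decision regions, the probability of this event together with a correct guess is at most $2^{-k}e^{N(L(P)+\gamma/2)}\le e^{-N\gamma/2}$. The complementary event has vanishing probability, because $\iota$ is a sum of $N$ i.i.d. variables with mean $L(P)$.
\end{proof}

Let $0<R<\Gamma(K)$. By continuity, choose $\kappa\in(0,K)$ and $\delta>0$ with $R<\Gamma(\kappa)-4\delta$. Put
\begin{align*}
\gamma=\frac{K-\kappa}2,\qquad D=\max\{\kappa,\log|\cX|\},\qquad\eta=\frac{\delta}{D+D^2},
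\end{align*}
and let $\Lambda$ be a positive integer multiple of $\eta$ with $\Lambda\kappa\ge\Gamma(\kappa)$. We take $n=N^2$; other lengths are handled by leaving $O(\sqrt n)$ symbols unused. Implied constants do not depend on $n$, the message, or the channel.

\medskip
\noi{\bf Step 1: Modes and decoding metrics.}
A \emph{mode} is a pair $c=(s,\lambda)$ with $\lambda\in\{0,\eta,2\eta,\ldots,\Lambda\}$. For $\lambda<\Lambda$, let $P_c$ be a design attaining $(T_\lambda h_\lambda)(s)$, with values of probability zero removed, and let $L_c=L(P_c)$. For a strictly positive kernel $r_c(u|y)$, put
\begin{align*}
\xi_c(u,y)&=\log\frac{r_c(u|y)}{P_c(u)},\\
\phi_c(v)&=\min_{W\in\cW_s}\sum_{u,x,y}P_c(u,x|v)W(y|x)\big[\xi_c(u,y)+h_\lambda(f(s,y))\big],
\end{align*}
and $\bar\phi_c=\sum_vP_c(v)\phi_c(v)$. Insert the second equality of \eqref{eq:var} into \eqref{eq:dp}. The resulting expression is affine in $(W_v)$ and concave in $r_c$. By the minimax theorem, we can choose $r_c$ so that $\bar\phi_c\ge g(\lambda)+\lambda L_c+h_\lambda(s)-\delta$. Hence
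\begin{align}
\bar\phi_c\ge\Gamma(\kappa)+\lambda(L_c-\kappa)+h_\lambda(s)-\delta.\label{eq:mode}
\end{align}
For $\lambda=\Lambda$, let $V,U,X$ be constant and replace $h_\Lambda$ by $0$. Then $L_c=0$ and $\xi_c=0$, and \eqref{eq:mode} holds by the choice of $\Lambda$. Let $B$ bound $|\xi_c|+|h_\lambda|$ over all modes and arguments.

\medskip
\noi{\bf Step 2: The schedule.}
Divide time into $N$ epochs of length $N$, and set $A_1=0$. During epoch $b$ the multiplier is
\begin{align*}
\lambda^{(b)}=\min\{\Lambda,\eta\lfloor A_b\rfloor^+\}.
\end{align*}
At a time $i$ in this epoch, put $\lambda_i=\lambda^{(b)}$ and use the mode $c_i=(S_i,\lambda_i)$. Set $A_{b+1}=A_b+d_b$, where $d_b$ is the average of $L_{c_i}-\kappa$ over the epoch. Thus $|d_b|\le D$, and $c_i$ is a function of $S_1,\ldots,S_i$.

If $A_b\ge\Lambda/\eta$, then $\lambda^{(b)}=\Lambda$ and $d_b<0$. So $A_b\le\Lambda/\eta+D$ always, and for every output sequence
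\begin{align}
\sum_{i=1}^nL_{c_i}\le n\kappa+O(N).\label{eq:budget}
\end{align}
Next put $\theta(a)=\min\{\Lambda,\eta a^+\}$ and $\Theta(a)=\int_0^a\theta\ge0$. The function $\theta$ is $\eta$-Lipschitz and $|\lambda^{(b)}-\theta(A_b)|\le\eta$. Therefore
\begin{align*}
\Theta(A_{b+1})-\Theta(A_b)\le\lambda^{(b)}d_b+\eta(D+D^2)=\lambda^{(b)}d_b+\delta.
\end{align*}
Summing over the epochs gives, again for every output sequence,
\begin{align}
\sum_{i=1}^n\lambda_i(L_{c_i}-\kappa)\ge-n\delta.\label{eq:drift}
\end{align}

\medskip
\noi{\bf Step 3: The encoder.}
Put $\rho=\Gamma(\kappa)-3\delta$ and take $\lfloor e^{n(\rho-\delta)}\rfloor$ \emph{labels} $\mu$. For every label and every mode $c$, generate $N$ tables for $P_c$, all independently.

The successive uses of mode $c$ are grouped into \emph{packets} of $N$ uses. To send label $\mu$, the encoder serves the $a$th packet of mode $c$ with the $a$th table of $(\mu,c)$. When the packet opens, it reads the row index $\mathsf{J}$ from the next unused key bits. At the $t$th use within the packet, it draws the input from $P_c(\cdot|U_t(\mathsf{J}))$. For designs in which $X$ is a function of $U$, this encoder is deterministic.

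Each mode has at most one incomplete packet. By \eqref{eq:budget}, the key consumed is at most $n(\kappa+\gamma)+O(N)$ nats, which leaves $n\gamma-O(N)$ nats to spare. We call the portion reserved for row indices the \emph{main key}.

From the main key and $y^n$, the decoder can compute the entries $V^\mu_i,U^\mu_i$ that each label would use at each time $i$. It forms the list of labels for which
\begin{align}
\sum_{i=1}^n\xi_{c_i}(U^\mu_i,y_i)\ge n\rho.\label{eq:list}
\end{align}

\medskip
\noi{\bf Step 4: All lists are short.}
Fix $y^n$ and the main key. Over the random tables, the $U^\mu_i$ are independent with laws $P_{c_i}$, since they lie in different columns. The exponential of the left side of \eqref{eq:list} has mean $\prod_i\sum_ur_{c_i}(u|y_i)=1$. So each label is listed with probability at most $e^{-n\rho}$, independently of the others. The probability that at least $\ell$ labels are listed is thus at most $e^{-n\delta\ell}$.

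Fix an integer $\ell>(K+\log|\cY|)/\delta$. By the union bound, with probability tending to one, the list has fewer than $\ell$ members for \emph{every} $y^n$ and every main key.

\medskip
\noi{\bf Step 5: Choice of the tables.}
For a label $\mu$, let $\Delta_{c,a,t}$ be the variable of Lemma~\ref{lem:table} for column $t$ of table $a$ of mode $c$, and put
\begin{align*}
G_\mu=\sum_{c,a,t}\E[\Delta_{c,a,t}\,|\,\text{tables}].
\end{align*}
Let $V_{c,1},\ldots,V_{c,n}$ be the symbols $V$ in the tables of $(\mu,c)$, in their order of use, and put
\begin{align*}
H_\mu=\sum_c\max_{l\le n}\Big|\sum_{t=1}^l\big(\phi_c(V_{c,t})-\bar\phi_c\big)\Big|.
\end{align*}
Neither quantity involves the channel. Lemma~\ref{lem:table} gives $\E G_\mu=o(n)$, and Doob's inequality gives $\E H_\mu=O(\sqrt n)$. Choose $\epsilon_n\to0$ with $\E(G_\mu+H_\mu)\le\epsilon_n^2n$, and call $\mu$ \emph{good} if $G_\mu+H_\mu\le\epsilon_nn$. By Markov's inequality, at least half of the labels are good with probability at least $1-2\epsilon_n$. Fix tables for which this and the conclusion of Step 4 both hold.

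\medskip
\noi{\bf Step 6: A good label is listed.}
Suppose a good label $\mu$ is sent over any $\bQ\in\fQ$, and drop the superscript $\mu$. Let $\cF_{i-1}=\sigma(X^{i-1},Y^{i-1})$. The mode, the packet, the column and the symbol $V_i$ used at time $i$ are $\cF_{i-1}$-measurable. So is the matrix $W_i\in\cW_{S_i}$ applied by the channel.

Unread key bits are independent of the past. The process therefore has the same law if the row index and all $N$ inputs of every table are drawn in advance, as in Lemma~\ref{lem:table}, and are revealed when the schedule calls for them. Let $\Delta_{(i)}$ be the variable $\Delta_{c,a,t}$ of the column used at time $i$. Distinct times use distinct columns, so
\begin{align}
\E\sum_{i=1}^n\Delta_{(i)}\le G_\mu.\label{eq:G}
\end{align}
The likelihood of $(x^{i-1},y^{i-1})$ given the row indices is a product of encoder factors, each involving one index, and channel factors, which involve none. Given $\cF_{i-1}$, the row indices are thus independent, and the posterior of each is the one computed from the inputs of its own packet.

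Define $Z_i=\xi_{c_i}(U_i,Y_i)+h_{\lambda_i}(S_{i+1})-\zeta_i$, where
\begin{align*}
\zeta_i=\sum_{u,x,y}P_{c_i}(u,x|V_i)W_i(y|x)\big[\xi_{c_i}(u,y)+h_{\lambda_i}(f(S_i,y))\big]\ge\phi_{c_i}(V_i).
\end{align*}
Then $|Z_i|\le2B$. For $i'<i$, the variable $Z_{i'}$ is determined by $\cF_{i-1}$ and $U_{i'}$. The event that $i'$ and $i$ lie in different packets belongs to $\cF_{i-1}$. On this event, conditioning on $U_{i'}$ leaves the posterior of $U_i$ unchanged, so
\begin{align*}
\big|\E[Z_i\,|\,\cF_{i-1},U_{i'}]\big|\le B\Delta_{(i)}.
\end{align*}
At most $nN$ ordered pairs of times lie in a common packet. With \eqref{eq:G}, this yields
\begin{align}
\E\Big(\sum_{i=1}^nZ_i\Big)^2\le4B^2nN+4B^2nG_\mu=o(n^2).\label{eq:second}
\end{align}
By the definitions of $Z_i$ and $H_\mu$, followed by \eqref{eq:mode} and \eqref{eq:drift},
\begin{align*}
\sum_i\xi_{c_i}(U_i,Y_i)&\ge\sum_iZ_i-H_\mu+\sum_i\big[\bar\phi_{c_i}-h_{\lambda_i}(S_{i+1})\big]\\
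&\ge\sum_iZ_i-H_\mu+n\big(\Gamma(\kappa)-2\delta\big)+\sum_i\big[h_{\lambda_i}(S_i)-h_{\lambda_i}(S_{i+1})\big].
\end{align*}
The last sum telescopes within each epoch, so it is at least $-2BN$. By \eqref{eq:second} and Chebyshev's inequality, \eqref{eq:list} holds with probability tending to one, uniformly over good labels and over $\fQ$.

\medskip
\noi{\bf Step 7: Authentication.}
Let $\mathbb{F}$ be the field of size $2^{\lceil2\log_2n\rceil}$, and represent $\lceil e^{nR}\rceil$ messages by distinct vectors $m\in\mathbb{F}^n$. Read $\omega_0,\omega_1\in\mathbb{F}$ from the spare key, and define the tag
\begin{align*}
\tau(m)=\omega_0+\sum_{j=1}^nm_j\omega_1^j.
\end{align*}
Since $R<\rho-\delta$, for large $n$ we can assign distinct good labels to all pairs of a message and a tag value. To send $m$, the encoder sends the label of $(m,\tau(m))$. The decoder looks for a unique listed pair whose tag is valid.

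By Step 6, the true pair is listed with probability tending to one. The list depends on $(\omega_0,\omega_1)$ only through $\tau(m)$, which is independent of $\omega_1$. Hence $\omega_1$ is uniform given $\tau(m)$ and the list. A listed pair $(m',\tau')$ with $m'\ne m$ is valid only if
\begin{align*}
\sum_{j=1}^n(m'_j-m_j)\omega_1^j=\tau'-\tau(m),
\end{align*}
and this equation has at most $n$ roots. By Step 4, a false message passes with probability at most $\ell n/|\mathbb{F}|\le\ell/n$. Thus $e_{\max}\to0$ at key rate at most $K$, and $\Cmx(K)\ge R$.\qed

\end{document}
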